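# The Price of Uncorrelation in Extensive-Form Adversarial Team Games, for Every Communication Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A team facing an adversary in an extensive-form game may be able to communicate during the play, only before it, or not at all. Celli and Gatti (2018) gave examples in which the loss from one scenario to the next grows with the number $N$ of leaves. We determine the worst case. We also determine it for every intermediate scenario in which the teammates are joined by a directed network and arbitrary subsets of them share secret keys. In timeable games, comparing such a device with any of the three scenarios gives a power of $N$, whose exponent comes from a fractional covering program. For the original scenarios, the price of communicating only before the play is $(N+2)/3$. The price of not communicating at all is $\Theta(N^{k-1})$ for $k$ teammates in timeable games, $\Theta(N^k)$ in general games, and $2^{N/2-1}$ when the team size is free. The bounds against full communication are attained by polynomial-time algorithms. When the team size is part of the input, substantially better approximation ratios are NP-hard to achieve.

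## 1 Introduction

In an adversarial team game, players with a common utility face one opponent (von Stengel and Koller 1997). Celli and Gatti (2018) brought this model to the extensive form and distinguished three scenarios. A *communication device* lets the teammates pool their information during the play. A *correlation device* gives them only shared randomness. With *no* device, they randomize independently. The ratio between the team's values in two scenarios is a *price of uncorrelation* ($PoU$).

Later work has concentrated on computing the equilibria (e.g., Zhang, Farina, and Sandholm 2023; Carminati et al. 2026). Less is known about what a device is worth. In normal-form games with $k$ teammates and $m$ actions each, the worst case is $m^{k-1}$ (Basilico et al. 2017). Orzech and Rinard (2023) study congestion games. Berker et al. (2025) identify the $PoU$ as a case of the value of recall, which they bound for a single player in terms of chance branching and absentmindedness. For general game trees, the bounds we know in terms of the number of leaves are the lower bounds of Celli and Gatti, all smaller than that number. Their experiments suggested that the normal form might be the worst case.

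Moreover, a real team seldom fits one of the three scenarios. Their motivating example has defenders from several agencies that cannot share information. Some of these defenders may talk, some may only listen, and some may have agreed on a short secret.

**Original contributions.** We introduce *partial devices*, which cover all these cases. Our main result, Theorem 1, gives the worst-case price between any partial device and each of the three scenarios. For the original indices we obtain Table 1. The loss can be exponential in the size of the tree, so the normal form is far from the worst case.

| Index | Team size | Celli and Gatti (lower bound) | This paper |
|---|---|---|---|
| Com/Cor | any $k\ge2$ | $\sqrt N$ | $(N+2)/3$, exact for $N\equiv1 \pmod 3$ |
| Cor/No | fixed $k$ | $N^{1-2/(k+1)}$ | $\Theta(N^{k-1})$ |
| Com/No, timeable games | fixed $k$ | $N^{1-1/k}$ | $\Theta(N^{k-1})$ |
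| Com/No, all games | fixed $k$ | $N^{1-1/k}$ | $\Theta(N^{k})$ |
| Cor/No | free | $N/4$ | $\Theta(2^{N/2})$ |
| Com/No | free | $N/2$ | $2^{N/2-1}$, exact for even $N\ge4$ |

*Table 1: Worst-case inefficiency in games with at most $N$ leaves.*

Furthermore, we approximate the equilibria with a correlation device and with no device in polynomial time, within factors $(N+2)/3$ and $2^{N/2-1}$. Factors $N^{1-\varepsilon}$ and $2^{N^{1-\varepsilon}}$, respectively, are NP-hard.

Several of our tools are classical. Lemma 2 is a capacitated variant of the inequalities of Shearer (Chung et al. 1986) and Finner (1992). These underlie the bounds of Atserias, Grohe, and Marx (2013) on database joins and of Renou et al. (2019) on correlations in networks. Our strategies use Reed–Solomon codes and arithmetic coding (Rissanen and Langdon 1979). The difficulty specific to games is that teammates must act before they have seen all their information, and a constant loss per move would change the exponent.

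## 2 Preliminaries

We use the model of Celli and Gatti (2018). A *game* is a finite tree with leaf set $L$, played by a team $T=\{1,\dots,k\}$, $k\ge2$, and an adversary. Every player has perfect recall. At leaf $z$ the team receives $U(z)\in[0,1]$, which the adversary minimizes. Nodes with one action are allowed; they model observations. A game is *timeable* if all nodes of each information set have the same depth (Jakobsen, Sørensen, and Conitzer 2016). Logarithms are in base 2.

For a team strategy, the *reach* $x(z)$ is the probability that the team plays its actions on the path to $z$, when the adversary plays his. The strategy guarantees $\min_{r_{\mathcal A}}\sum_z U(z)x(z)r_{\mathcal A}(z)$, where $r_{\mathcal A}$ ranges over the adversary's realization plans. Since payoffs are nonnegative, we have the following.

**Property 1 (Domination).** *If $x'(z)\ge x(z)/C$ for every leaf $z$, then $x'$ guarantees at least $1/C$ times what $x$ guarantees.*

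We consider four values, each the best guarantee over a class of strategies.

- $v_{\rm No}$: the teammates randomize independently. This is the value of the team-maxmin equilibrium (TME).
- $v_{\rm Cor}$: they draw a joint plan before the play (TMECor).
- $v_{\rm Com}$: they act as one player, who distinguishes two nodes of an information set whenever the teammates' sequences leading to them differ (TMECom).
- $v_{\rm Full}$: they act as one player who sees the current node.

Then $v_{\rm No}\le v_{\rm Cor}\le v_{\rm Com}\le v_{\rm Full}$. The merged player has perfect recall in the Full scenario, and in the Com scenario of a timeable game. In both cases the sequence-form linear program gives an optimal behavioral strategy in polynomial time (von Stengel 1996; Celli and Gatti 2018).

## 3 Partial Devices, Equilibria, and Inefficiency

**Definition 1 (Partial device).** A partial device $D$ consists of:

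- a directed graph on $T$ without loops, whose arcs are called *links*;
- a finite family of *keys*, where key $e$ has a set of holders and a *rate* $\beta_e\in\mathbb Q_{\ge0}\cup\{\infty\}$. Each teammate has a private key of infinite rate.

The device is used as follows in timeable games with at most $N$ leaves. Before the play, the keys are drawn independently and shown to their holders. The team chooses their distributions, and key $e$ takes finitely many values, at most $N^{\beta_e}$. The teammates know the current depth. At each depth, after the mover has seen her information set and before she acts, they may exchange finitely many messages along the links. All their randomness comes from the keys. The adversary sees neither keys nor messages. We write $v_D$ for the supremum of what the team can guarantee.

Inserting rounds of talk between moves follows Carminati et al. (2024). Private keys alone give $v_{\rm No}$. One common key of infinite rate gives $v_{\rm Cor}$. A complete graph of links gives $v_{\rm Com}$.

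Let $R(j)$ be the set of teammates reachable from $j$ along links, including $j$. A key is *visible* to $i$ if $i\in R(j)$ for some holder $j$.

**Definition 2 (Cover number).** For $S\subseteq T$,
$$\rho(S)=\min\Big\{\sum_e w_e \;:\; 0\le w_e\le\beta_e,\quad \sum_{e\text{ visible to }i}w_e\ge1\ \ \forall i\in S\Big\}.$$
We set $\rho=\rho(T)$ and $\gamma=\max_{j\in T}\rho(T\setminus R(j))$.

**Definition 3 (Inefficiency indices).** $PoU_{X/Y}(N)$ is the supremum of $v_X/v_Y$ over games with at most $N$ leaves and $v_Y>0$.

**Theorem 1 (Inefficiency of a partial device).** *Fix a partial device $D$. Over timeable games, with constants depending only on $D$:*

(a) *$PoU_{{\rm Com}/D}(N)=\Theta(N^{\gamma})$ if all rates are infinite. With arbitrary rates, it is $\Omega(N^\gamma)$ and $O(N^\gamma\log^{k^2}N)$.*

(b) *$PoU_{{\rm Cor}/D}(N)=\Theta(N^{\rho-1})$.*

(c) *$PoU_{D/{\rm No}}(N)=\Theta(N^{k-\rho})$.*

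(d) *$PoU_{D/{\rm Cor}}(N)=\Theta(N)$ if $D$ has a link, and it equals $1$ otherwise.*

| Device | Com/$D$ | Cor/$D$ | $D$/No |
|---|---|---|---|
| $g$ agencies, each fully linked inside | $g-1$ | $g-1$ | $k-g$ |
| One key for each pair, $k\ge3$ | $(k-1)/2$ | $k/2-1$ | $k/2$ |
| A leader sends to everyone | $1$ | $0$ | $k-1$ |
| Everyone sends to a leader | $k-1$ | $k-2$ | $1$ |
| One common key of rate $\beta\le1$ | $\beta+(k-1)(1-\beta)$ | $(k-1)(1-\beta)$ | $(k-1)\beta$ |

*Table 2: Exponents given by Theorem 1. Rates are infinite unless stated.*

The rest of this section gives the lower bounds. The upper bounds in (a)–(d) are Theorems 4, 5, 9 and 7, respectively.

**Definition 4 (Guessing game).** Fix a full binary tree with $m$ leaves, called *targets*, and a nonempty set $S\subseteq T$ of *guessers*. Optionally, fix an *observer* $o\notin S$. Starting from the root, each internal vertex $u$ is played as a stage:

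1. The adversary picks a bit $b$.
2. The observer, if there is one, sees $b$ at a node with one action.
3. The guessers pick a bit each, in increasing order. Each has one information set for the stage, containing the nodes for $b=0$ and $b=1$.
4. The game ends with payoff 0 at the first guess different from $b$. If all guesses are right, play moves to child $b$ of $u$.

Reaching a target pays 1.

This game is timeable and has perfect recall. It has $m+2|S|(m-1)$ leaves. A team strategy guarantees the minimum of $x(z)$ over the targets. The observer is the spy of Celli and Gatti. In their examples each guess is made in one move, which creates many losing leaves. Guessing bit by bit keeps the number of losing leaves linear in $m$.

**Example 1 (The three scenarios).** With an observer, $v_{\rm Com}=1$. Each plan of a guesser is compatible with exactly one target, so $v_{\rm Cor}=1/m$. Without a device, guesser $i$ selects targets according to a distribution $r_i$. The geometric mean of $\prod_{i\in S}r_i(z)$ over the targets is at most $m^{-|S|}$, and uniform distributions attain this. So $v_{\rm No}=m^{-|S|}$. We obtain:

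- with an observer and $|S|=1$, $PoU_{\rm Com/Cor}(3m-2)\ge m$;
- with an observer, $m=2$ and $|S|=g$, $PoU_{\rm Com/No}(2g+2)\ge2^g$;
- with $m=2$ and $|S|=g$, $PoU_{\rm Cor/No}(2g+2)\ge2^{g-1}$.

If $D$ has a link from $o$ to $i$, the first game with $S=\{i\}$ has $v_D=1$. If $D$ has no link, then $v_D\le v_{\rm Cor}$ in every game. This gives (d), apart from the $O(N)$ bound.

**Example 2 (Untimeable games).** Take $S=T$ and no observer. Let teammates 1 and 2 move in the order $1,2$ when $b=0$, and in the order $2,1$ when $b=1$. Their information sets are unchanged, so still $v_{\rm No}=m^{-k}$. But the teammates' sequences now distinguish the two nodes of every information set, so $v_{\rm Com}=1$. Hence
$$PoU_{\rm Com/No}(N)\ge\Big(1+\frac{N-1}{2k+1}\Big)^k\qquad\text{for }N=(2k+1)m-2k.$$

For general devices we need an entropy inequality, which we use again in Section 6.

**Lemma 2 (Cost of agreement).** *Let the keys $\omega=(\omega_e)$ be as in Definition 1, and let $Z$ be a random leaf. For each $z$ in its support, let $E_z$ be an event of positive probability, determined by the keys. Suppose that, for each $i\in S$, some function of the keys visible to $i$ equals $f_i(z)$ on $E_z$, for all $z$. Then*
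$$\mathbb E\log\frac1{\Pr[E_Z]}\;\ge\;\rho(S)\log N-\sum_{i\in S}\big(\log N-H(f_i(Z))\big).$$

**Proof.** Draw $Z$, and then draw $\omega$ conditioned on $E_Z$. Let $\nu$ be the resulting joint law. Order the keys and set $a_e=I_\nu(\omega_e;Z,\omega_{<e})$. Then $a_e\le\beta_e\log N$. The keys are independent under their original law, so
$$\mathbb E\log\frac1{\Pr[E_Z]}=\sum_e\mathbb E_\nu\log\frac{\nu(\omega_e\mid Z,\omega_{<e})}{\Pr[\omega_e]}\;\ge\;\sum_e a_e.$$
Indeed, the term for $e$ is $a_e$ plus a relative entropy.

Let $K_i$ be the set of keys visible to $i\in S$. Under $\nu$, $f_i(Z)$ is a function of $Z$ and also a function of $\omega_{K_i}$. By the chain rule,
$$H(f_i(Z))\le I_\nu(Z;\omega_{K_i})\le\sum_{e\in K_i}a_e.$$
For each $i\in S$, add $\log N-H(f_i(Z))\ge0$ to the number $a_e$ of her private key. After division by $\log N$, these numbers are feasible in Definition 2. Their sum is therefore at least $\rho(S)$, which is the claim. $\square$

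**Example 3 (Partial devices).** Let $m=\lfloor N/(2k+1)\rfloor$. Consider the guessing game with $S=T$ and no observer, or with observer $o$ and $S=T\setminus R(o)$. In both cases, everyone who can reach a guesser along links is herself a guesser. Fix a strategy for $D$, and let $E_z$ be the event that the team follows the path to target $z$.

We claim that, on these events, the keys visible to a guesser $i$ determine $z$. Suppose that $\omega\in E_z$ and $\omega'\in E_{z'}$ agree on those keys, and that $z\ne z'$ separate at stage $u$. Consider the teammates who can reach $i$. In the two plays they hold the same keys. Until $i$ moves at $u$, they are called at the same depths to the same information sets. They receive messages only from each other. By induction they behave identically in the two plays, so $i$ makes the same guess at $u$. This is a contradiction.

If some $E_z$ has probability zero, the strategy guarantees zero. Otherwise, apply Lemma 2 with $Z$ a uniform target and $f_i(z)=z$. In either case,
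$$v_D\le(N/m)^k\,N^{-\rho(S)}=O\big(N^{-\rho(S)}\big).$$

With the observer that attains $\gamma$ we have $v_{\rm Com}=1$, which gives the lower bound in (a). (If $S$ is empty, then $\gamma=0$ and there is nothing to prove.) With $S=T$ we have $v_{\rm Cor}=1/m$, which gives the lower bound in (b). In that same game $v_{\rm No}=m^{-k}$, and Theorem 5 below gives $v_D=\Omega(N^{-\rho})$. This is the lower bound in (c).

## 4 Simulating a TMECom

We first show how a set of teammates can make the same guess with the best possible probability.

For each $S\subseteq T$, fix a rational optimal solution in Definition 2. Write it as $w_e=a^S_e/d$, with integers $a_e^S$ and a common denominator $d$. Choose a prime $q\ge\max_S\sum_e a_e^S$, and set $Q=q^d$. A *digit* is an element of $\{0,\dots,Q-1\}$. Keys are always forwarded along the links before the first move.

**Lemma 3 (Common digit).** *Suppose each key $e$ supplies $a_e^S$ independent uniform elements of $\mathbb F_q$. Each member of $S$ can compute a digit from the keys visible to her so that, for every digit, all of them output it with probability at least $Q^{-\rho(S)}$.*

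**Proof.** Identify digits with polynomials over $\mathbb F_q$ of degree less than $d$. Assign a distinct evaluation point to each supplied element. Every member of $S$ sees at least $d$ elements, and she interpolates through the first $d$. If all the supplied elements are the values of a polynomial $f$ at their points, everyone outputs $f$. This has probability $q^{-\sum_e a_e^S}=Q^{-\rho(S)}$. $\square$

Using one digit per move would waste a constant factor at every depth. Instead, we encode everything that happens to a teammate as one real number. Those who do not hear her guess this number in advance and decode it as the play proceeds.

**Theorem 4 (TMECom simulation).** *Fix $D$. In a timeable game with at most $N$ leaves, one can compute in polynomial time a strategy for $D$ that guarantees $\Omega(N^{-\gamma})\,v_{\rm Com}$ if all rates are infinite. With arbitrary rates, it guarantees $\Omega(N^{-\gamma}\log^{-k^2}N)\,v_{\rm Com}$.*

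**Proof.** *Records.* The *record* of a leaf has a slot $(t,j)$ for each depth $t$ and each teammate $j$. The slot contains the information set and the action of $j$ if she moves at depth $t$ on the path to the leaf. Otherwise it contains $\bot$, which also fills the slots after the leaf. Slots are ordered lexicographically.

Let $\pi^*$ be an optimal behavioral strategy in the Com scenario, with reach $x^*$. Its choice at depth $t$ depends only on the current information set and on the slots of smaller depth.

*Intervals.* Let $\mu$ be the law of the record of a uniformly random leaf. Read a record slot by slot, keeping one interval for each teammate, initially $[0,1)$. At slot $(t,j)$, split the interval of $j$ into half-open pieces, one for each possible content of the slot. The pieces are in a fixed order, with lengths proportional to the probabilities under $\mu$ given all earlier slots. Keep the piece of the actual content.

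For leaf $z$, let $I_j(z)$ be the final interval of $j$, and let $\lambda_j(z)$ be its length. By the chain rule,
$$\prod_j\lambda_j(z)=\mu(\text{record of }z)\ge1/N.$$
Put $n_j(z)=\lfloor\log_Q(1/\lambda_j(z))\rfloor$. Then $\sum_j n_j(z)\le\log_Q N$. Also $\lambda_j(z)>2Q^{-n_j(z)-2}$. So there is a string of $n_j(z)+2$ digits such that every number whose base-$Q$ expansion starts with it lies in $I_j(z)$.

*The strategy.* Before the play, each teammate $i\notin R(j)$ forms a guess $\xi_{ij}\in[0,1)$, as described below. During the play, everyone forwards her own slots along the links, and each teammate $i$ reconstructs the record.

- If $i\in R(j)$, she fills slot $(t,j)$ with its true content.
- Otherwise, she splits the interval of $j$ according to her own reconstruction. She fills the slot with the content whose piece contains $\xi_{ij}$.

When she must move, she follows $\pi^*$ on her reconstruction, using fresh private randomness. If her reconstruction has become impossible, she plays arbitrarily.

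Let $G_z$ be the event that $\xi_{ij}\in I_j(z)$ for all $j$ and all $i\notin R(j)$. On $G_z$, induction over the slots shows that every reconstruction is correct as long as the play follows the path to $z$. The reach of the strategy therefore satisfies
$$x(z)\ge\Pr[G_z]\,x^*(z).$$

*The guesses, with infinite rates.* For each $j$, apply Lemma 3 with $S=T\setminus R(j)$ independently $\lfloor\log_Q N\rfloor+2$ times. Teammate $i$ uses her outputs as the digits of $\xi_{ij}$. Then
$$\Pr[G_z]\ge\prod_j Q^{-\gamma(n_j(z)+2)}\ge Q^{-2k\gamma}N^{-\gamma}.$$

*The guesses, with arbitrary rates.* Let the keys supply $\lfloor\log_Q N\rfloor$ independent blocks. Each block has $\max_S a_e^S\le d\beta_e$ field elements from key $e$. Key $e$ then takes at most $N^{\beta_e}$ values, and any block can be used in Lemma 3 for any $S$.

Each teammate privately draws a uniform vector $(n_1,\dots,n_k)$ of nonnegative integers with sum at most $\log_Q N$. She assigns the first $n_1$ blocks to $j=1$, the next $n_2$ to $j=2$, and so on. She computes the first $n_j$ digits of $\xi_{ij}$ from these blocks, and appends two private uniform digits. All teammates draw the vector $(n_j(z))_j$ with probability at least $(1+\log_Q N)^{-k^2}$. Hence
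$$\Pr[G_z]\ge(1+\log_Q N)^{-k^2}\,Q^{-2k^2}\,N^{-\gamma}.$$

In both cases Property 1 gives the claimed guarantee. The intervals have rational endpoints of polynomial bit length, so the strategy can be computed and executed in polynomial time. $\square$

## 5 Simulating and Approximating a TMECor

**Theorem 5 (TMECor simulation).** *In a timeable game with at most $N$ leaves, $v_D\ge(3Q)^{-k}N^{1-\rho}\,v_{\rm Cor}$. If $D$ has no links, this holds for untimeable games too.*

**Proof.** By Carathéodory's theorem, some TMECor $\sigma$ uses at most $N+1$ joint plans (compare Celli and Gatti 2018, Proposition 1). Make a list in which plan $p$ appears $\lceil N\sigma(p)\rceil$ times. The list has at most $3N$ entries.

Let $n=\lfloor\log_Q N\rfloor$. Index the entries by $n$ digits and one number in $\{1,\dots,3Q\}$. The teammates choose the digits by Lemma 3 with $S=T$, and each chooses the last number privately and uniformly. Key $e$ takes $q^{na_e^T}\le N^{\beta_e}$ values. Each teammate plays her part of the plan at her index, or plays arbitrarily if that index is unused.

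Every index is chosen by all of them with probability at least $(3Q)^{-k}N^{-\rho}$. So plan $p$ is played with probability at least $(3Q)^{-k}N^{1-\rho}\sigma(p)$, and Property 1 applies. $\square$

We now turn to the exact price of a correlation device. From here on, games need not be timeable unless we say so. Let $c(v)$ be the number of actions at node $v$.

**Lemma 6 (Playing without seeing the node).** *Let $G\subseteq T$, and let $s$ assign an action to each node of the teammates in $G$. Call a node or leaf* live *if the path to it follows $s$. Let $B=\sum_v(c(v)-1)$, summed over the live nodes of $G$. There is a distribution over joint plans of $G$ that follows the path to each live leaf with probability at least $1/(1+B/2)$.*

**Proof.** Let $\Pi_0$ choose uniformly and independently at every information set. For a live node $v$ of $G$, let $\Pi_v$ follow $s$ on the path to $v$ and at $v$, and choose uniformly elsewhere. This is well defined because no information set occurs twice on a path.

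Give weight $1$ to $\Pi_0$ and weight $1-1/c(v)$ to $\Pi_v$. Since $1-1/c\le(c-1)/2$ for every positive integer $c$, the total weight is at most $1+B/2$.

Let $v_1,\dots,v_n$ be the nodes of $G$ on the path to a live leaf, and put $p_j=\prod_{t>j}1/c(v_t)$. Then $\Pi_0$ follows the path with probability $p_0$, and $\Pi_{v_j}$ follows it with probability $p_j$. The weighted sum of these probabilities is
$$p_0+\sum_{j=1}^n\Big(1-\frac1{c(v_j)}\Big)p_j=p_0+\sum_{j=1}^n(p_j-p_{j-1})=1.$$
Normalizing the weights proves the lemma. $\square$

**Theorem 7 (TMECor approximation).** *In a game with at most $N$ leaves, one can compute in polynomial time a correlated strategy that guarantees $3v_{\rm Full}/(N+2)$. Hence $PoU_{\rm Com/Cor}(N)\le(N+2)/3$, with equality when $N\equiv1\pmod3$.*

**Proof.** Compute an optimal strategy of the Full scenario. Decompose it into at most $|L|$ pure strategies, by repeatedly subtracting the largest possible multiple of a pure strategy in its support. It suffices to dominate each such pure strategy $s$.

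Let $s$ have $m$ live leaves, and let $B$ be as in Lemma 6 with $G=T$. The actions that $s$ rejects at live nodes lead to $B$ disjoint subtrees without live leaves. Therefore $m+B\le N$.

The team can follow the path to a uniformly random live leaf, or it can use Lemma 6. The better option loses a factor of at most
$$\min\Big\{m,\;1+\frac B2\Big\}\le\frac{m+2(1+B/2)}3\le\frac{N+2}3.$$
Equality follows from Example 1. $\square$

Since $v_D\le v_{\rm Full}$, this also completes Theorem 1(d). The approximation ratio is nearly optimal, as we prove in the Appendix.

**Theorem 8 (TMECor inapproximability).** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $v_{\rm Cor}$ within a factor $|L|^{1-\varepsilon}$, when the team size is part of the input.*

## 6 Approximating a TME

We first bound the benefit of any device. The proof treats each teammate's observations as if they came from her private key, so that Lemma 2 applies.

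**Theorem 9 (Removing a device).** *In a timeable game with at most $N$ leaves, $v_{\rm No}\ge N^{\rho-k}\,v_D$.*

**Proof.** Fix a strategy for $D$, with reach $x$. For a profile $\pi$ of independent behavioral strategies, let $r_i(z)$ be the product of the probabilities of $i$'s actions on the path to $z$. By Property 1, it suffices to find $\pi$ such that
$$\log x(z)-\sum_i\log r_i(z)\le(k-\rho)\log N\qquad\text{whenever }x(z)>0.\tag{1}$$
The left side is convex in $\pi$. By the minimax theorem, it suffices to show the following: for every distribution $\mu$ on these leaves, some $\pi$ satisfies (1) in expectation over $Z\sim\mu$.

Let $Y_i(z)$ be the *view* of teammate $i$ on the path to $z$. At each depth it lists her *observation*, which is her information set or $\bot$, followed by her action if she moves. Views are padded with $\bot$ to a common length. By the chain rule,
$$\Pr_\mu[Y_i(Z)=Y_i(z)]=o_i(z)\,r_i(z).$$
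Here $o_i(z)$ is the product of the conditional probabilities of her observations, each given her preceding view. Likewise, $r_i(z)$ is the product of the conditional probabilities of her actions. By perfect recall and timeability, an information set determines the preceding view. So the latter probabilities define a behavioral strategy $\pi_i$, which we complete arbitrarily at unreached information sets.

Now run the team's strategy in an experiment without the game tree. Enlarge the private key of each teammate $i$ with one independent draw for each partial view. The draw is her next observation, sampled from the conditional law above. The teammates exchange messages and act on these observations according to their strategy, extended arbitrarily to inputs that cannot occur in the game.

In this experiment, the view of $i$ is a function of the keys visible to her. Let $E_z$ be the event that every teammate $i$ has view $Y_i(z)$. The new draws are independent of each other and of the original keys, so
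$$\Pr[E_z]=x(z)\prod_i o_i(z).$$
Lemma 2, with $S=T$ and $f_i=Y_i$, gives
$$\mathbb E\log\frac1{x(Z)\prod_i o_i(Z)}\;\ge\;\sum_i H(Y_i(Z))-(k-\rho)\log N.$$
Substitute $H(Y_i(Z))=-\mathbb E\log\big(o_i(Z)r_i(Z)\big)$. The terms $o_i$ cancel, and what remains is (1) in expectation. $\square$

This completes the proof of Theorem 1. For a complete graph of links we have $\rho=1$, so $v_{\rm Com}\le N^{k-1}v_{\rm No}$ in timeable games. Example 2 shows that this fails without timeability. The next theorem covers all games and all team sizes.

**Theorem 10 (TME approximation).** *In a game with at most $N\ge2$ leaves, one can compute in polynomial time independent strategies that guarantee $v_{\rm Full}/C$, where*
$$C=\min\Big\{\Big(1+\frac{N-1}{2k}\Big)^k,\;2^{N/2-1}\Big\}.$$
*As a bound on $PoU_{\rm Com/No}(N)$, the first term is tight within a factor $\sqrt e$ when $2k+1$ divides $N-1$. The second is attained for every even $N\ge4$ when the team size is free.*

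**Proof.** Take an optimal behavioral strategy of the Full scenario. Its reach is $\prod_i x_i(z)$, where $x_i(z)$ is the product of the probabilities at the nodes of $i$. Let $B_i=\sum_v(c(v)-1)$, summed over all nodes of $i$.

Decompose $x_i$ into pure strategies, as in Theorem 7, and apply Lemma 6 to each with $G=\{i\}$. This gives teammate $i$ a mixed strategy with $r_i(z)\ge x_i(z)/(1+B_i/2)$ for all $z$. Playing these strategies independently loses a factor of at most $\prod_i(1+B_i/2)$.

The sum of $c(v)-1$ over all nodes of the tree is $|L|-1$. So $\sum_i B_i\le N-1$, and the inequality of arithmetic and geometric means gives the first bound.

For the second bound, suppose first that the adversary never has a choice. Then the team walks to the best leaf and loses nothing. Otherwise $\sum_i B_i\le N-2$. If $B_i\le1$, teammate $i$ has a choice at no more than one node, and she can reproduce $x_i$ exactly. If $B_i\ge2$, then $1+B_i/2\le2^{B_i/2}$. The total loss is thus at most $2^{(N-2)/2}$.

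Tightness follows from Examples 2 and 1, using $(1+1/(2k))^k<\sqrt e$. $\square$

The exponential loss cannot be avoided by an efficient algorithm. The proof is in the Appendix.

**Theorem 11 (TME inapproximability).** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $v_{\rm No}$ within a factor $2^{|L|^{1-\varepsilon}}$, when the team size is part of the input.*

## 7 Conclusions

We determined the worst-case inefficiency indices of extensive-form adversarial team games, and extended them to arbitrary networks of links and keys. Two covering numbers govern the answer. The first, $\rho$, is the cost of making the whole team agree on a guess. The second, $\gamma$, is the cost of making the teammates who cannot hear an observer agree on what she saw. One family of games, with binary actions and binary payoffs, attains all the exponents.

These are worst-case results, and they do not conflict with the small losses measured on random games. Several questions remain open. We do not determine the price between two arbitrary partial devices, or the effect of links with limited capacity. We do not know whether the logarithmic factor for finite rates in Theorem 1(a) is needed. Our hardness results use large teams, and so do not give the best approximation ratio for a fixed team size.

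## References

Atserias, A.; Grohe, M.; and Marx, D. 2013. Size bounds and query plans for relational joins. *SIAM Journal on Computing* 42(4).

Basilico, N.; Celli, A.; De Nittis, G.; and Gatti, N. 2017. Team-maxmin equilibrium: efficiency bounds and algorithms. In *AAAI*.

Berker, R. E.; Tewolde, E.; Anagnostides, I.; Sandholm, T.; and Conitzer, V. 2025. The value of recall in extensive-form games. arXiv:2412.19659.

Carminati, L.; Zhang, B. H.; Cacciamani, F.; Li, J.; Farina, G.; Gatti, N.; and Sandholm, T. 2026. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841.

Carminati, L.; Zhang, B. H.; Farina, G.; Gatti, N.; and Sandholm, T. 2024. Hidden-role games: equilibrium concepts and computation. arXiv:2308.16017.

Celli, A., and Gatti, N. 2018. Computational results for extensive-form adversarial team games. In *AAAI*. arXiv:1711.06930.

Chalermsook, P.; Laekhanukit, B.; and Nanongkai, D. 2014. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. In *FOCS*.

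Chung, F. R. K.; Graham, R. L.; Frankl, P.; and Shearer, J. B. 1986. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A* 43(1).

Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20(4).

Jakobsen, S. K.; Sørensen, T. B.; and Conitzer, V. 2016. Timeability of extensive-form games. In *ITCS*.

Koller, D., and Megiddo, N. 1992. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior* 4(4).

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13(4).

Orzech, E., and Rinard, M. 2023. Correlated vs. uncorrelated randomness in adversarial congestion team games. arXiv:2308.08047.

Renou, M.-O.; Wang, Y.; Boreiri, S.; Beigi, S.; Gisin, N.; and Brunner, N. 2019. Limits on correlations in networks for quantum and no-signaling resources. *Physical Review Letters* 123.

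Rissanen, J., and Langdon, G. G. 1979. Arithmetic coding. *IBM Journal of Research and Development* 23(2).

von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14(2).

von Stengel, B., and Koller, D. 1997. Team-maxmin equilibria. *Games and Economic Behavior* 21.

Zhang, B. H.; Farina, G.; and Sandholm, T. 2023. Team belief DAG: generalizing the sequence form to team games for fast computation of correlated team max-min equilibria via regret minimization. In *ICML*.

Zuckerman, D. 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.

## Appendix: Proofs of the Hardness Theorems

**Proof of Theorem 8.** We use two results about graphs with $n$ vertices. For every fixed $\delta>0$, it is NP-hard to approximate the chromatic number $\chi$ within $n^{1-\delta}$ (Zuckerman 2007). The fractional chromatic number $\chi_f$ satisfies $\chi_f\le\chi\le(1+\ln n)\chi_f$ (Lovász 1975). We repeat a gadget in sequence, as in Celli and Gatti's Theorem 5. Repetition amortizes the size of the gadget, as in Chalermsook, Laekhanukit, and Nanongkai (2014).

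Given a graph, create one teammate for each edge. The game has $r=\lceil2/\varepsilon\rceil$ stages. In each stage the adversary picks a vertex $v$. Then the teammate of each edge incident to $v$, in turn, picks an endpoint of her edge. She knows the vertices of the earlier stages, but not $v$. The game ends with payoff 0 at the first choice different from $v$. Surviving all the stages pays 1. Every player has perfect recall.

Fix a joint plan and the vertices of the earlier stages. The vertices that survive the current stage form an independent set. Conversely, the team can make all vertices of any independent set survive.

By linear programming duality, some distribution on independent sets covers each vertex with probability at least $1/\chi_f$. Also, some distribution on vertices gives each independent set mass at most $1/\chi_f$. Each side can use its distribution independently in every stage. Hence $v_{\rm Cor}=\chi_f^{-r}$.

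The game has at most $n^r+2n^{r-1}n^2\le3n^{r+1}$ leaves. An $|L|^{1-\varepsilon}$-approximation of $v_{\rm Cor}$ therefore approximates $\chi_f$ within
$$(3n^{r+1})^{(1-\varepsilon)/r}\le3n^{1-\varepsilon/2}.$$
For large $n$, this approximates $\chi$ within $n^{1-\varepsilon/3}$, which is NP-hard. $\square$

**Proof of Theorem 11.** We adapt the satisfiability gadget of Koller and Megiddo (1992). Take a formula with $c$ clauses of three literals each. The adversary picks a clause. One teammate sees it and picks one of its literals. Then $K$ further teammates, each told only the variable of that literal, pick a truth value in turn. The game ends with payoff 0 at the first value that falsifies the literal, and otherwise it pays 1. There are $3c(K+1)$ leaves.

If the formula is satisfiable, then $v_{\rm No}=1$. Suppose it is not, and fix independent strategies. For a given variable, let $p_i$ be the probability that the $i$th of the $K$ teammates answers true. The survival probabilities of its two literals have product $\prod_i p_i(1-p_i)\le4^{-K}$. So one of the two literals survives with probability at most $2^{-K}$. Assign the variable so that this literal is false.

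Some clause is false under the resulting assignment. By choosing that clause, the adversary holds the team to $2^{-K}$. Finally, for fixed $\varepsilon$ we can choose $K$ polynomial in $c$ with $K>(3c(K+1))^{1-\varepsilon}$. $\square$
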